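# When is the normal-theory lower confidence bound for a positive expectation rigorous?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the normal-theory lower confidence bound (LCB) must be lowered to become rigorous for IID samples from positive distributions. With $z=\Phi^{-1}(1-\alpha)$, the bound $(1-c/n)\bar X-zs/\sqrt n$ has level $1-\alpha$ for every sample size and every positive distribution if and only if $z\ge1$ and $c\ge\log(1/\alpha)$. The level is retained when the sample is winsorized at whichever point makes the bound largest. Assuming only a finite expectation, we also find the exact worst-case asymptotical error probability of the uncorrected bound for every $z\ge0$. It equals the nominal one precisely when $z\ge1$. We apply the results to the Lancet data on mortality in Iraq.

## 1. Introduction

The usual LCB for an expectation is the sample mean less $z$ standard errors. Gat [7] raises three objections to its use with a positive random variable: its level is not guaranteed, a large observation can lower it, and it appears to break down when the variance is infinite. He replaces it with linear combinations of order statistics, derived, like those of Anderson [1], from confidence regions for the cdf. We ask how much of the usual bound really has to be given up. Can a heavy right tail make it exceed the expectation too often? What if the analyst may also shrink the outliers after seeing them?

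Classical theory does not answer these questions. Student's statistic is asymptotically standard normal only in the domain of attraction of the normal law [8], and it has other limits under stable tails [11]. The empirical Bernstein inequality [12] gives a rigorous bound of similar form, but it needs a known upper limit for the variable and replaces $z$ by the larger $\sqrt{2\log(2/\alpha)}$. Rigorous procedures that are asymptotically efficient in regular cases are now available. One is the bound of Gaffke [6], recently proved valid by Vlassis and Thomas [16]; for bounded variables it agrees with the normal-theory bound to first order [13]. Another is the test of Zhu and Duchi [17]. These results do not give the level of the normal-theory formula in finite samples or under infinite variance.

We show that, at confidence levels of at least $\Phi(1)\approx84.1\%$, no fixed positive distribution makes the usual bound undercover asymptotically. Subtracting $\log(1/\alpha)\bar X/n$ makes it rigorous at every sample size. Both the threshold and the constant are exact. Moreover, shrinking outliers costs nothing in level and makes the bound monotonic. The proof places the corrected bound below Gaffke's on every sample, so what we obtain is a sharp guarantee for the standard formula, not a bound numerically larger than Gaffke's.

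## 2. Setup and theorem

Let $X,X_1,\dots,X_n$ be IID with $X\ge0$ and $n\ge2$. For $x\in[0,\infty)^n$, with mean $\bar x$ and variance $s^2=\sum(x_i-\bar x)^2/(n-1)$, and for $z,c\ge0$, define
$$L_{z,c}(x)=\Big(1-\frac cn\Big)\bar x-\frac{zs}{\sqrt n},\qquad L^*_{z,c}(x)=\max_{0\le y\le x}L_{z,c}(y),$$
where inequalities between vectors are coordinatewise. The normal-theory LCB is $L_{z,0}$, and $L^*_{z,c}$ is the least monotonic function above $L_{z,c}$. Among vectors $y\le x$ with a given sum, the variance is least at one of the form $y_i=\min(x_i,\tau)$. Hence $L^*_{z,c}$ is obtained by winsorizing at the most favorable $\tau$. The same monotonic version of a mean less a standard deviation arises in robust optimization [2].

Throughout, $\xi,\xi_0,\xi_1,\dots$ are standard exponential variables and $Z$ is standard normal, all independent. For $\mu>0$ put
$$K(x,\mu)=\mathbf P\Big(\sum_{i=1}^n(x_i-\mu)\xi_i\le\mu\xi_0\Big).$$
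This function is nonincreasing in $x$ and nondecreasing in $\mu$. The theorem of Vlassis and Thomas ([16]; see also [13, Theorem 2.1]) states that for independent $X_i\ge0$ with $\mathbf EX_i\le\mu$,
$$\mathbf P\big(K((X_1,\dots,X_n),\mu)\le\alpha\big)\le\alpha,\qquad 0\le\alpha\le1. \tag{1}$$
We combine it with the following inequality, proved in Section 3. Note that the weights have no upper limit other than $\sigma$.

**Lemma 1.** *Let $z\ge1$ and $\mu,\sigma>0$. If $a_i\ge-\mu$ for all $i$ and $0<\sum a_i^2\le\sigma^2$, then*
$$\mathbf P\Big(\sum a_i(\xi_i-1)\le-z\sigma-\frac{z^2\mu}3-\frac{z^3\mu^2}{36\sigma}\Big)\le1-\Phi(z).$$

**Theorem 1.** *Let $0<\alpha\le\frac12$, $z=\Phi^{-1}(1-\alpha)$ and $c\ge0$. The following are equivalent.*

*(a) $\mathbf P(L_{z,c}>\mathbf EX)\le\alpha$ for all $n\ge2$ and all distributions on $[0,\infty)$.*

*(b) The same holds for $L^*_{z,c}$.*

*(c) $z\ge1$ and $c\ge\log(1/\alpha)$.*

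*Proof:* Clearly (b) implies (a). Assume (a), let $n>c$, and take $X$ Bernoulli with expectation $p<1-c/n$. The bound errs when all observations equal 1. Hence $(1-c/n)^n\le\alpha$, and letting $n\to\infty$ gives $c\ge\log(1/\alpha)$. The necessity of $z\ge1$ is part of Theorem 2 below, whose proof does not use the present theorem.

Now assume (c). We may take $c=\ell:=\log(1/\alpha)$ and $0<\mathbf EX<\infty$. By (1) and the monotonicity of $K$, statement (b) follows from the deterministic claim
$$\mu=L_{z,\ell}(x)>0\quad\Longrightarrow\quad K(x,\mu)\le\alpha. \tag{2}$$
Scale so that $\bar x=1$, and write
$$e_i=x_i-1,\qquad r=\sqrt n\,s,\qquad \Delta=\ell+zr,\qquad \eta=\ell-z^2/2 .$$
Then $e_i\ge-1$, $\sum e_i=0$, $\sum e_i^2\le r^2$ and $\mu=1-\Delta/n\in(0,1)$.

Since $e^{-\eta}=\int_0^\infty e^{-zu}\,d\Phi(u)$, the function $\eta(z)$ is increasing and concave. The values $\eta(1)=1.341\ldots$ and $\eta(3)=2.107\ldots$ therefore give
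$$\eta\ge0.96+0.38z\ge1+z/3\quad(1\le z\le3),\qquad 2\le\eta\le z\quad(z\ge3). \tag{3}$$

*Small $r$.* Let $\omega(u)=u-\log(1+u)$. We use the product bound for $K$ from [6] and, as in [4], the fact that $\omega(u)/u^2$ decreases on $(-1,\infty)$. Take $0<\lambda\le1$ with all $1+\lambda e_i>0$, and put $\lambda'=\lambda\mu/(1-\lambda+\lambda\mu)\le1$. Then
$$K=\mathbf E\min\Big(1,e^{-\sum(x_i/\mu-1)\xi_i}\Big)\le\mathbf Ee^{-\lambda'\sum(x_i/\mu-1)\xi_i}=\prod_{i=1}^n\frac{1-\lambda\Delta/n}{1+\lambda e_i},$$
so that
$$-\log K\ge\lambda\Delta-\sum\omega(\lambda e_i).$$

If $r\le0.795$, take $\lambda=1$. As $e_i\ge-r$, we have $\sum\omega(e_i)\le\omega(-r)\le r$. The last step follows from convexity and $-\log0.205<1.59$. Thus $-\log K\ge\ell$.

If $0<6\eta r\le z^3$, take $\lambda=\Delta/(\Delta+r^2)$. From $\sum\omega(\lambda e_i)\le r^2\omega(-\lambda)$ we get
$$-\log K\ge\Delta-r^2\log\Big(1+\frac zr+\frac{z^2}{2r^2}+\frac\eta{r^2}\Big)\ge\Delta-zr=\ell,$$
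because the argument of the logarithm is at most $e^{z/r}$.

*Large $r$.* There remains the case $r>0.795$, $6\eta r>z^3$. If $z\ge3$, then (3) gives $r\ge z/2$. Put
$$\kappa=\frac13+\frac z{36\sqrt{1+r^2}},\qquad d=1+\kappa z^2 .$$
We have $\kappa\le\frac13+\frac z{45}$, and considering $z\le3$ and $z\ge3$ separately shows that $\kappa\le\frac25$.

Apply Lemma 1 to $a_0=-\mu$ and $a_i=x_i-\mu$. These weights sum to $\Delta-\mu$, and their squares sum to at most
$$\sigma^2=\mu^2+r^2+\Delta(1-\mu).$$
Since $\sigma/\mu\ge\sqrt{1+r^2}$, claim (2) follows once we show that $\Delta-d\mu\ge z\sigma$. Expand
$$(\Delta-d\mu)^2-z^2\sigma^2=Q_0(1-\mu)^2+2M\mu(1-\mu)+Q_1\mu^2,$$
where
$$Q_0=2\eta zr+\eta^2-\frac{z^4}4,\qquad M=Q_0-\Delta\Big(d-\frac{z^2}2\Big),\qquad Q_1=(\Delta-d)^2-z^2(1+r^2).$$
We check that all three coefficients are positive. For $Q_0$ this follows from $2\eta zr>z^4/3$.

Next, $\kappa\le\frac25$ gives
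$$M\ge\Big[(2\eta-1)zr-\frac{z^4}5\Big]+\Big[\eta(\eta-1)+\frac{z^2}{10}(\eta+zr-5)\Big].$$
As $\eta\ge\frac43$, we have $(2\eta-1)zr\ge\frac54\eta zr>\frac5{24}z^4$, so the first bracket is positive. For $z\ge3$ the second is positive because $\eta+zr>5$. For $z\le3$, the inequalities $\eta\ge1+z/3$ and $r\ge\frac34$ show that it is at least $z(z^2-3z+3)/10>0$.

Finally, $\sqrt{1+r^2}-r<0.483$, so
$$\Delta-d-z\sqrt{1+r^2}\ge\eta-1+(\tfrac12-\kappa)z^2-0.483z .$$
For $z\ge3$ the right side exceeds $1+z^2/10-z/2>0$. For $1\le z\le3$, by (3), it is at least
$$z\Big(\frac z6-\frac{z^2}{45}-0.103-\frac{0.04}z\Big).$$
The expression in parentheses increases on $[1,3]$, starting from $\frac{13}{90}-0.143>0$. Thus $Q_1>0$ and also $\Delta-d\mu>0$, which completes the proof of (2). $\square$

The analyst may also delete any data-dependent number of the largest observations, retaining at least two. Indeed, if the bound computed from the rest exceeds $\mathbf EX$, so does every deleted observation, and restoring them can only decrease $K(\cdot,\mathbf EX)$.

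## 3. Lower tails of weighted exponential sums

We vary the weights of an exponential sum while holding its variance fixed. This method goes back to work on Gaussian quadratic forms [14]. Hallman [9] used it to compare tails beyond the inflection points of certain densities, and left the location of those points as a conjecture. Locating the relevant inflection points is the main task here.

For a function $g$ and a real number $a$, write $g_a(t)=\mathbf Eg(t-a\xi)$ and $g_{ab}=(g_a)_b$. Then
$$g=g_a+ag_a',\qquad g_a-g_b=(b-a)g_{ab}'. \tag{4}$$
Let $F$ and $f$ be the cdf and density of $\sum a_i(\xi_i-1)+\tau Z$. Differentiating the Laplace transform $e^{\tau^2\lambda^2/2}\prod e^{a_i\lambda}/(1+a_i\lambda)$ gives
$$\frac{\partial F}{\partial(a_i^2)}=\frac12f'_{a_i},\qquad\frac{\partial F}{\partial(\tau^2)}=\frac12f',\qquad tf(t)=-\int f'_a(t)\,m(da), \tag{5}$$
where $m=\sum a_i^2\delta_{a_i}+\tau^2\delta_0$.

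We also use the classical bell shape of these densities, a consequence of the fact that convolution with an exponential density cannot add sign changes [10]. If $\tau>0$, or if there are at least three nonzero weights, then $f''$ changes sign exactly twice. Thus $f'$ rises from 0 to its global maximum, falls to a negative minimum, and rises back to 0.

**Lemma 2.** *Let $v=\sum a_i^2>0$ and $v_+=\sum_{a_i>0}a_i^2$. For $t\le-\sqrt v$,*
$$\mathbf P\Big(\sum a_i(\xi_i-1)\le t\Big)\le\mathbf P\Big(\sum_{a_i<0}a_i(\xi_i-1)+\sqrt{v_+}\,Z\le t\Big).$$

*Proof:* Assume $v_+>0$. Replace each $a_i$ by $\min(a_i,b)$, and choose $\tau$ to keep the variance equal to $v$. As $b$ decreases from $\max a_i$ to 0, $F(t)$ moves continuously from the left side to the right side. Put $g=f_b$. By (4) and (5), except at finitely many points, the derivative of $F(t)$ with respect to $\tau^2$ along this path is $\frac12(f'-f_b')=\frac b2g''$. By the bell shape, it is enough to show that the point $t_0$ at which $g'$ is maximal satisfies $t_0\ge-\sqrt v$.

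Substitute $f=g+bg'$ and $f_a'=g'+(b-a)g_a''$ in the last identity of (5), and then differentiate:
$$(v+bt)g'+tg=-\int(b-a)g_a''\,m(da),$$
$$(v+bt)g''+(t+b)g'+g=-\int(b-a)g_a'''\,m(da).$$
At $t_0$ we have $g'>0$, $g''=0$ and $g'''\le0$. By (4), at this point $g_a''=-ag_a'''$ and $a^2g_a'''=g_a'-g'\le0$. So $g_a'''(t_0)\le0$ for every real $a$. Subtracting $t_0$ times the second equation from the first gives
$$(v-t_0^2)\,g'(t_0)=\int(b-a)(a+t_0)\,g_a'''(t_0)\,m(da).$$
On the support of $m$ we have $a\le b\le\sqrt v$. If $t_0<-\sqrt v$, the left side would be negative and the right side nonnegative. $\square$

*Proof of Lemma 1:* Let $t=z\sigma+z^2\mu/3+z^3\mu^2/(36\sigma)$. Since $t\ge\sigma$, Lemma 2 bounds the probability by $\mathbf P(W\ge t)$, where
$$W=\sum_{a_i<0}|a_i|(\xi_i-1)+\sqrt{v_+}\,Z.$$
Write $\mathbf P(W\ge t)=1-\Phi(z_0)$. We must show that $z_0\ge z$.

Each $\xi_i$ is half the sum of two squared normal variables, so $W$ is a convex function of a Gaussian vector. Ehrhard's inequality [3] then says that $\Phi^{-1}(\mathbf P(W\le u))$ is concave in $u$ (see [15] for similar uses). Taking the tangent at $t$, we see that $W$ is stochastically larger than $t+\gamma(Z-z_0)$ for some $\gamma>0$. Comparing expectations gives $z_0>0$. Comparing exponential moments gives $\mathbf Ee^{\lambda(W-t)}\ge e^{-z_0^2/2}$ for all $\lambda\ge0$.

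On the other hand, the monotonicity of $\omega(u)/u^2$ gives $\log\mathbf Ee^{\lambda W}\le(\sigma/\mu)^2\omega(-\lambda\mu)$ for $0\le\lambda<1/\mu$. Optimizing over $\lambda$,
$$\frac{z_0^2}2\ge\frac{\sigma^2}{\mu^2}\,\omega(u),\qquad\text{where } u=\frac{t\mu}{\sigma^2}=y\Big(1+\frac y6\Big)^2,\quad y=\frac{z\mu}\sigma .$$
Regarding $u$ as a function of $y$, we have $uu'/y=(1+y/6)^3(1+y/2)\ge1+u$. Hence $d\omega(u)/dy\ge y$, so $\omega(u)\ge y^2/2$ and $z_0\ge z$. $\square$

Less than one standard deviation below the mean, the normal law is no longer extremal. Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables, and define
$$\Psi(z)=\sup_{k=1,2,\dots}\mathbf P\big(\Gamma_k\le k-z\sqrt k\big).$$

**Lemma 3.** *If $z\ge0$, $a_i\ge0$ and $\sum a_i^2=1$, then $\mathbf P(\sum a_i(\xi_i-1)\le-z)\le\Psi(z)$.*

*Proof:* Fix the number of weights, maximize $F(t)$ at $t=-z$, and discard the zero weights. We may assume the maximum is positive. Then $t$ is interior to the support, where all the densities involved are analytic. Suppose that the largest weight is $b$ and that there is another weight $a<b$. We derive a contradiction.

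*Reduction to one parameter.* Put $g=f_b$ and $h=f_{ab}$. At the maximum, all the $f'_{a_i}(t)$ are equal. By (4) and (5), $h''(t)=0$ and $g'(t)=zf(t)\ge0$. By the bell shape, $g''$ has at most one sign change to the left of $t$, from positive to negative. Now
$$ae^{u/a}h''(u)=\int_{-\infty}^ue^{w/a}g''(w)\,dw$$
vanishes at $u=t$. It follows that $h''>0$ between the left end of the support and $t$. It also follows that no other positive value of $a$ makes the integral vanish at $t$, since changing $a$ multiplies the integrand by a positive, strictly monotonic function. So the only weights are $a$ and $b$.

Suppose $a$ occurs twice, and replace two copies by $a_\pm=\sqrt{a^2\pm\epsilon}$. The derivative of $F(t)$ in $\epsilon$ is $-\frac12(a_+-a_-)f''_{a_+a_-}(t)$. This is positive for small $\epsilon>0$, because at $t$
$$f''_{aa}=h''+(b-a)h_a'''=-\frac{b-a}a\,h_a''<0 .$$
Hence $a$ occurs once. Changing notation, the weights are $(a,1,\dots,1)/\sigma$, with $k\ge1$ ones, $0<a<1$ and $\sigma^2=k+a^2$.

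Let $a$ now vary. Let $h$ denote the density of the independent sum $a\Gamma_2+\Gamma_{k+1}$, and let $y=y(a)$ be the first positive zero of $h''$. Put $\zeta=k+a-y$ and $\theta=\zeta/\sigma$. At the supposed maximum, $\theta=z$. By (4) and (5), $dF(t)/da$ has the sign of $h''(k+a-z\sigma)$, which is positive when $\theta$ is slightly less than $z$. So it suffices to prove that $\theta'<0$ on $(0,1)$.

*An equation for the inflection point.* The Laplace transform gives $uh(u)=2ah_a(u)+(k+1)h_1(u)$. Put $A=2h_a''(y)>0$, $B=(k+1)h_1''(y)>0$ and $w=\zeta+a+1$. Evaluating this identity and its first three derivatives at $y$, and using (4), we find
$$wh=(2a^2+k+1)h'-a^3A-B,\qquad h=wh'-a^2A-B,$$
$$2h'=aA+B,\qquad yh'''=-(A+B).$$
Eliminating $h$ and $h'$ gives
$$\zeta^2+2\rho\zeta=\sigma^2,\qquad\text{where }\rho=\frac{a(A+B)}{aA+B}\in(a,1). \tag{6}$$
Since $h'''(y)<0$, the point $y$ is the unique downward crossing of $h''$, and it depends smoothly on $a$. From $\partial h/\partial a=-2h_a'$ we obtain
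$$p:=y'=\frac{yA}{a(A+B)}=\frac{y(1-a/\rho)}{a(1-a)},\qquad-\sigma^3\theta'=\sigma^2p-ay-k(1-a). \tag{7}$$
By (6), $\zeta$ never vanishes. It is nonnegative at the supposed maximum, hence positive throughout. Then (6) gives $\zeta<\sqrt k$, so $y>a$. It also shows that $\rho/\sigma=(1-\theta^2)/(2\theta)$, a decreasing function of $\theta$.

*Monotonicity.* Wherever $\theta'=0$, we have $\rho'=a\rho/\sigma^2$ and $p=1-a\zeta/\sigma^2<1$. Differentiating (7) at such a point gives
$$-\frac{\sigma^3\theta''}k=\frac{p(1-a)}y+1+\frac\zeta{\sigma^2}-\frac{y(k-a^3)}{ka^2(1-a)}<\frac1a+1-\frac{1+a+a^2}a<0 .$$
So every critical point of $\theta$ is a strict local minimum. Unless $\theta'<0$ everywhere, we therefore have $\theta'>0$ for all $a$ near 1. In that case $\rho/\sigma$ decreases to its limit $1/\sqrt{k+1}$, and so
$$\rho\ge\frac\sigma{\sqrt{k+1}}\ge\frac{k+a}{k+1}.$$
By (7), $p\ge ky/(a(k+a))$, and then
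$$-\sigma^3\theta'\ge\frac{y(k^2-a^3)}{a(k+a)}-k(1-a)\ge k(1-a)\Big(\frac{3y}2-1\Big).$$
This is positive for $a>\frac23$, contradicting $\theta'>0$. $\square$

## 4. Asymptotical analysis without a variance

We turn to the uncorrected bound. No regularity of the tail is assumed, so Student's statistic need not have a limiting distribution.

**Theorem 2.** *For every $z\ge0$ and every $X\ge0$ with finite expectation,*
$$\limsup_{n\to\infty}\mathbf P(L_{z,0}>\mathbf EX)\le\limsup_{n\to\infty}\mathbf P(L^*_{z,0}>\mathbf EX)\le\Psi(z).$$
*There is a single such distribution for which $\limsup_n\mathbf P(L_{z,c}>\mathbf EX)=\Psi(z)$ for all $z,c\ge0$. Furthermore, $\Psi(z)=1-\Phi(z)$ for $z\ge1$, and $\Psi(z)>1-\Phi(z)$ for $0\le z<1$.*

*Proof:* For $z\ge1$, the last assertion follows from Lemma 2 and the central limit theorem. For $z<1$, it follows from the Edgeworth expansion
$$\mathbf P(\Gamma_k\le k-z\sqrt k)=1-\Phi(z)+\frac{(1-z^2)\Phi'(z)}{3\sqrt k}+o(k^{-1/2}).$$

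For the upper bound, let $\mu=\mathbf EX$. We may assume $X$ is not constant, so that $R_n^2=\sum(\mu-X_i)_+^2\to\infty$ almost surely. Suppose $L_{z,0}(y)>\mu$ for some $y$ with $0\le y_i\le X_i$. Put $a_0=-\mu$, $a_i=y_i-\mu$ and $\sigma^2=\sum_{i\ge0}a_i^2\ge R_n^2$. The sum $S=\sum_{i\ge1}a_i$ exceeds $z\sqrt n\,s(y)$, and $\sum_{i\ge1}a_i^2=(n-1)s(y)^2+S^2/n$. Hence
$$\frac{S-\mu}\sigma\ge\frac z{\sqrt{1+z^2/n}}-\frac{(1+z)\mu}{R_n},\qquad K(y,\mu)=\mathbf P\Big(\sum_{i\ge0}\frac{a_i}\sigma(\xi_i-1)\le-\frac{S-\mu}\sigma\Big).$$

The negative weights $a_i/\sigma$ have magnitude at most $\mu/R_n$. By Lyapunov's theorem, their contribution is within Lévy distance $o(1)$ of a centered normal variable, uniformly as $R_n\to\infty$. Reversing their signs therefore changes the law of the whole sum by $o(1)$ in that distance. The new sum satisfies Lemma 3. Its density is log-concave with variance 1, and so is bounded by an absolute constant. Thus, given $\epsilon>0$, once $n$ and $R_n$ are large enough,
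$$K((X_1,\dots,X_n),\mu)\le K(y,\mu)\le\Psi(z)+\epsilon .$$
The upper bound now follows from (1).

For the example, let $(\lambda_j)$ list every positive rational infinitely often. Let $X$ take the value $v_j=n_j/(\lambda_j\,j!)$ with probability $p_j=\lambda_j/n_j$, for $j\ge1$, and the value 0 otherwise. Then $\mathbf EX=\sum_{j\ge1}1/j!$. Choose integers $n_j$ growing so fast that $\sum p_j\le1$, the $v_j$ increase, $\sqrt{n_j}\,v_{j-1}=o(v_j)$ and $n_j\sum_{i>j}p_i\to0$.

Take $n=n_j$ along the indices with $\lambda_j=\lambda$. With probability tending to 1, no observation exceeds $v_j$, and the values above $v_j$ contribute $o(v_j)$ to $n\mathbf EX$. The observations below $v_j$ have centered sum and root sum of squares $o_P(v_j)$. The number of observations equal to $v_j$ converges in law to a Poisson variable $N$ with mean $\lambda$. Hence
$$n(L_{z,c}-\mathbf EX)/v_j\ \Rightarrow\ N-z\sqrt N-\lambda .$$
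If $\lambda<k-z\sqrt k$, the limit is positive on $\{N\ge k\}$, an event of probability $\mathbf P(\Gamma_k\le\lambda)$. Taking the supremum over $\lambda$ and $k$ gives $\Psi(z)$. $\square$

At $z=0$, the term $k=1$ of $\Psi$ is $1-1/e$, the constant in Feige's problem on sums exceeding their expectation [5].

We next consider accuracy. It is stated in [7, Section 4] that the normal-theory LCB fails to converge in expectation when the variance is infinite. In fact it always converges. With the correction, its rate is the best possible for each distribution separately. A related optimality property for tests appears in [17].

**Theorem 3.** *Let $z\ge1$, $\alpha=1-\Phi(z)$ and $\ell=\log(1/\alpha)$. Let $B$ be any LCB based on $n$ observations that has level $1-\alpha$ for all positive distributions. Then for every $X\ge0$ with $\mu=\mathbf EX<\infty$,*
$$\mathbf E(\mu-L_{z,\ell})_+\le\Big(\frac12+4z\Big)\mathbf E|\bar X-\mu|+\frac{\ell\mu}n\le(2+16z+3\ell)\,\mathbf E(\mu-B)_+ .$$

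*Proof:* Write $D=\mathbf E|\bar X-\mu|$ and $V^2=\sum(X_i-\mu)^2$. Khinchine's inequality with constant $\sqrt2$, followed by symmetrization, gives $\mathbf EV\le2\sqrt2\,nD$. As $s/\sqrt n\le\sqrt2\,V/n$, we get $\mathbf Es/\sqrt n\le4D$, and the first inequality follows.

For the second, let $T=\operatorname{sign}(\bar X-\mu)$ and $q(X_1)=\mathbf E(T\mid X_1)-\mathbf ET$. Then $|q|\le2$ and $\mathbf E\,Xq(X)=D$, and Bessel's inequality gives $n\mathbf Eq^2\le1$. Reweighting the law of $X$ by $1-q/2$ changes its expectation to $\mu-D/2$. The likelihood ratio of the sample has second moment at most $e^{1/4}$, so by the Cauchy–Schwarz inequality
$$\mathbf P(B\le\mu-D/2)\ge(1-\alpha)^2e^{-1/4}>\tfrac12 .$$
Hence $\mathbf E(\mu-B)_+\ge D/4$.

Next, mix the law of $X$ with an atom of mass $1/(2n)$ at zero. Every event for the sample keeps at least half its probability, so $\mathbf P(B>\mu-\mu/(2n))\le2\alpha<\frac13$. Hence $\mathbf E(\mu-B)_+\ge\mu/(3n)$. $\square$

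For example, if $\mathbf P(X>x)\sim x^{-p}$ with $1<p<2$, the expected shortfall is of order $n^{-(1-1/p)}$. For the offset family of [7] it is of order $n^{-(1-1/p)/2}$.

## 5. Application to the Iraq mortality data

The 47 cluster death counts listed in [7] have sum 302 and sum of squares 5122, so $\bar X=6.43$ and $s=8.32$. We adopt the same stylized assumption that they are IID. The 97.5% bounds are as follows, with the first two taken from [7].

| Bound | Deaths per cluster | Share of sample mean | Rigorous |
|---|---|---|---|
| Offset family | 2.3 | 36.5% | yes |
| Beta family | 2.8 | 43.8% | yes |
| Theorem 1, $c=\log40$ | 3.54 | 55.1% | yes |
| Normal theory | 4.05 | 63.0% | no |

With the conversion used in [7], the third row corresponds to about 331,000 violent deaths, against 263,000 for the beta family. These figures address sampling error only.

The outlier paradox actually occurs in these data. The normal-theory LCB decreases in $x_i$ when $(x_i-\bar x)/s>(n-1)/(z\sqrt n)$. Here the threshold is 3.42, and the largest count, 35, lies 3.44 standard deviations above the mean. Had that count been 350, the normal-theory LCB would have been negative, while the rigorous bound $L^*_{z,\log40}$ would still have been at least 3.54.

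## 6. Further research

The constant $\log(1/\alpha)$ is the least one that serves all sample sizes. For a given $n$, the Bernoulli example only forces the coefficient of $\bar X$ to be at most $\alpha^{1/n}$, which exceeds ours by $O(n^{-2})$. We do not know whether $\alpha^{1/n}\bar X-zs/\sqrt n$ is rigorous for all $n$ when $z\ge1$.

The sufficiency part of Theorem 1 holds, with the same proof, for independent observations sharing a common expectation. A stratified survey calls instead for a bound on an average of unequal expectations, and it would be useful to know whether a correction of the same order suffices there.
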